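\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}

\begin{document}
\begin{frontmatter}

\title{Sure screening via multivariate rank distance correlation:\\ a short proof and the limits of its validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Screening by multivariate rank distance correlation (MrDc-SIS) is designed to work without moment or model assumptions, and Zhao and Fu stated an exponential sure screening bound for it under absolute continuity alone. We show that their theorem is false as soon as the predictors or the response have dimension at least two, so it cannot be proved in its stated generality. For scalar predictors and a scalar response we prove it in full, with a better exponent, in about one page from McDiarmid's inequality. The argument works in every dimension up to an explicit rank error. By bounding that error we recover the theorem for two classes of multivariate laws. If coordinatewise ranks replace transport ranks, the whole statement holds in every dimension with no added assumption.
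\end{abstract}

\end{frontmatter}

\section{Introduction}

When the number $p$ of predictors far exceeds the sample size $n$, a common first step is to score each predictor against the response and discard those with low scores. The sure screening property of Fan and Lv \cite{FL} says that this step is unlikely to lose an active predictor. Li, Zhong and Zhu \cite{LZZ} established the property for the distance correlation of \cite{SRB} under tail conditions. For scalar variables, such conditions can be avoided with scores like Kendall's $\tau$ \cite{LPZZ} or a modified Blum--Kiefer--Rosenblatt correlation \cite{ZZ}.

Zhao and Fu \cite{ZF} introduced MrDc-SIS, which applies distance correlation to the optimal transport ranks of Deb and Sen \cite{DS}. Their main result, \cite[Theorem~1]{ZF}, is an exponential sure screening bound for $d$-dimensional predictors and a $q$-dimensional response. Its proof splits the distance covariance into three sums and treats each through U-statistics. To pass from empirical to population ranks, it takes $n$ so large that a certain random difference is below $\epsilon$. The justification is an almost sure limit \cite[Theorem~2.1]{DS}, so the required $n$ is random and depends on both $\epsilon$ and the predictor. This step gives no probability bound. We know of no later proof or correction.

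In this article, we show that the gap cannot be closed in general, and we give a short proof of a corrected theorem. The results are as follows. 1) For $d=q=1$ the theorem holds at full strength, and the loss $\gamma$ in its exponent can be removed. 2) For every other pair $(d,q)$ it is false. For $d\geqslant2$, MrDc-SIS can miss a Gaussian predictor of constant signal strength with probability tending to one. 3) In all dimensions, the error of the score is at most a multiple of the rank error plus a sub-Gaussian term. This yields the theorem under explicit conditions on the marginal laws. 4) With coordinatewise ranks the theorem holds for all $(d,q)$.

The simplification is to write distance covariance as the mean of one bounded Lipschitz kernel. Then a single concentration inequality controls the numerator, the denominator and the scalar ranks, and no U-statistic theory is needed. The closest earlier argument is that of P\'oczos, Ghahramani and Schneider \cite{PGS}, who used a Lipschitz kernel to pass from empirical to population coordinatewise ranks for a different dependence measure. Applying McDiarmid's inequality to kernel statistics is standard \cite{Gretton}. Our bounds for multivariate ranks adapt the compactness argument of \cite{DS} and the stability estimates of \cite{GS,DGS,MBNW}.

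Section~2 gives the definitions and the positive results, Section~3 the counterexamples, and Section~4 a discussion. All proofs are in the Appendix.

\section{Methods}

\subsection{Multivariate rank}

Let $\cU^r$ be the uniform law on $[0,1]^r$. A set of pairs in $\R^r\times\R^r$ is \emph{cyclically monotone} if, for any finitely many of its pairs $(z_i,u_i)$, permuting the $u_i$ cannot increase $\sum_i\langle z_i,u_i\rangle$.

\begin{proposition}[McCann \cite{McCann}]\label{mccann}
Let $Z$ have an absolutely continuous law $\mu$ on $\R^r$. There is a $\mu$-a.e.\ unique gradient $R$ of a convex function such that $R(Z)\sim\cU^r$. The law of $(Z,R(Z))$ is the only coupling of $\mu$ and $\cU^r$ with cyclically monotone support.
\end{proposition}

We call $R(Z)$ the population rank. If the coordinates of $Z$ are independent, then $R$ applies to each coordinate its own distribution function, because that map is the gradient of a convex function and has the required image law.

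Let $h_1,\dots,h_n$ be the points $i/n$ if $r=1$, and the first $n$ Sobol' points if $r\geqslant2$. Their empirical law $\nu_n$ converges weakly to $\cU^r$. For $r\geqslant2$ we use two standard properties of the Sobol' sequence \cite{Nied}.
\begin{itemize}
\item[(S1)] The first coordinates of $h_1,\dots,h_n$, which are van der Corput points, are at least $1/(2n)$ apart.
\item[(S2)] There is an integer $t_0$ such that, for all $\ell\geqslant t_0$ and $k\geqslant0$, the block $\{h_i:k2^\ell<i\leqslant(k+1)2^\ell\}$ has exactly $2^{t_0}$ points in each dyadic box of volume $2^{t_0-\ell}$.
\end{itemize}
Given independent copies $Z_1,\dots,Z_n$ of $Z$, where $n\geqslant2$, let $\hat\sigma$ be the almost surely unique permutation that maximizes $\sum_i\langle Z_i,h_{\sigma(i)}\rangle$. The empirical rank of $Z_i$ is $h_{\hat\sigma(i)}$. Define the \emph{rank error}
\[
\Delta(Z)=\frac1n\sum_{i=1}^n\|h_{\hat\sigma(i)}-R(Z_i)\|.
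\]

\subsection{Multivariate rank distance correlation}

For four pairs $(u_1,v_1),\dots,(u_4,v_4)$, put
\begin{equation}\label{kernel}
H=\|u_1-u_2\|\,\bigl(\|v_1-v_2\|+\|v_3-v_4\|-2\|v_1-v_3\|\bigr).
\end{equation}
The squared distance covariance $T_{UV}$ of bounded random vectors $U,V$ is the mean of $H$ at four independent copies of $(U,V)$. By \cite{SRB}, we have $0\leqslant T_{UV}\leqslant(T_{UU}T_{VV})^{1/2}$, and $T_{UV}=0$ if and only if $U$ and $V$ are independent.

Now let $U,V$ be the population ranks of $X\in\R^d$ and $Y\in\R^q$, and let $\hat U_i,\hat V_i$ be the empirical ranks in an i.i.d.\ sample of size $n$. Let $\hat T_{UV}$ be the average of $H$ over all $n^4$ quadruples of the pairs $(\hat U_i,\hat V_i)$, and define $\hat T_{UU}$ and $\hat T_{VV}$ likewise. The population and sample scores of \cite{ZF} are
\[
\omega=T_{UV}/b,\qquad \hat\omega=\hat T_{UV}/\hat b,\qquad\text{where}\quad
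b=(T_{UU}T_{VV})^{1/2},\quad \hat b=(\hat T_{UU}\hat T_{VV})^{1/2}.
\]
Both scores lie in $[0,1]$. The constant $b>0$ depends only on $(d,q)$. The number $\hat b>0$ depends only on the grids and tends to $b$. We write $m=\max(d,q)$.

\subsection{The screening procedure}

The predictors $X_1,\dots,X_p\in\R^d$ and the response $Y\in\R^q$ each have an absolutely continuous law. The dimensions $d,q$ are fixed, while $p$ may grow with $n$. Let $\cD$ index the active predictors, those on which the conditional law of $Y$ depends, and let $s_n=|\cD|$. Let $\omega_j,\hat\omega_j$ be the scores of $(X_j,Y)$. For fixed $c>0$ and $0\leqslant\kappa<1/2$, MrDc-SIS selects
\[
\hat\cD=\{j:\hat\omega_j\geqslant cn^{-\kappa}\}.
\]

\subsection{Theoretical properties}

\begin{condition}[Signal strength]\label{signal}
(a) $\min_{j\in\cD}\omega_j\geqslant2cn^{-\kappa}$.\quad
(b) $\min_{j\in\cD}\omega_j-\max_{j\notin\cD}\omega_j\geqslant2cn^{-\kappa}$.
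\end{condition}

Theorem~1 of \cite{ZF} asserts that for each $0<\gamma<1/2-\kappa$ there is $c_1>0$ with
\begin{equation}\label{claim1}
\Pr\Bigl(\max_{j\leqslant p}|\hat\omega_j-\omega_j|\geqslant cn^{-\kappa}\Bigr)\leqslant O\bigl(p\exp(-c_1n^{1-2(\kappa+\gamma)})\bigr),
\end{equation}
and, under Condition~\ref{signal}(a),
\begin{equation}\label{claim2}
\Pr(\cD\subseteq\hat\cD)\geqslant1-O\bigl(s_n\exp(-c_1n^{1-2(\kappa+\gamma)})\bigr).
\end{equation}
The following bound is true with no further assumption.

\begin{theorem}[Score error]\label{score}
There is a constant $K=K(d,q)$ such that, for all $j$, $n\geqslant2$ and $t>0$,
\[
\Pr\bigl\{|\hat\omega_j-\omega_j|>K\bigl(\Delta(X_j)+\Delta(Y)+t\bigr)\bigr\}\leqslant9e^{-nt^2}.
\]
\end{theorem}

It remains to control the rank errors, which involve only the marginal laws. Call a family $\cF$ of absolutely continuous laws on $\R^r$ \emph{admissible} in each of the following cases.
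\begin{itemize}
\item[(a)] $r=1$.
\item[(b)] $\kappa=0$ and $\cF$ is weakly compact, for instance finite.
\item[(c)] $r\geqslant2$, $\kappa<1/r$, and there is a constant $L$ such that every member of $\cF$ is the law of some $\nabla\psi(U)$. Here $U\sim\cU^r$, $\psi\in C^2([0,1]^r)$, and all eigenvalues of $\nabla^2\psi$ lie in $[\lambda,L\lambda]$ for some $\lambda=\lambda(\psi)>0$.
\end{itemize}

\begin{condition}[Marginal laws]\label{marg}
The laws of the $X_j$ belong to one admissible family, and the law of $Y$ belongs to an admissible family. Neither family depends on $n$.
\end{condition}

\begin{remark}
Condition~\ref{marg} holds automatically when $d=q=1$. It never restricts the dependence between the predictors and the response. Cases (a) and (b) require no moments, and case (c) allows every $\kappa<1/2$ when $r=2$.
\end{remark}

\begin{theorem}[Sure screening and rank consistency]\label{sure}
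Suppose that $d=q=1$ or, more generally, that Condition~\ref{marg} holds. Then \eqref{claim1} holds, and so does \eqref{claim2} under Condition~\ref{signal}(a). Both hold with $\gamma=0$, and hence with every $\gamma>0$. Under Condition~\ref{signal}(b),
\[
\Pr\Bigl(\min_{j\in\cD}\hat\omega_j>\max_{j\notin\cD}\hat\omega_j\Bigr)\geqslant1-O\bigl(p\exp(-c_1n^{1-2\kappa})\bigr).
\]
The constants depend only on $c,\kappa,d,q$ and the admissible families.
\end{theorem}

\subsection{The choice of ranks}

One may instead take the scalar rank of each coordinate separately, in both the population and the sample. This is MrDc-SIS when $d=q=1$, and a different procedure otherwise. Its population score still vanishes exactly under independence, since a vector is almost surely determined by its coordinatewise population ranks.

\begin{theorem}[Coordinatewise ranks]\label{coord}
With coordinatewise ranks, the conclusions of Theorem~\ref{sure} hold for all $d,q$ and all $0\leqslant\kappa<1/2$, without Condition~\ref{marg}.
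\end{theorem}

\section{Counterexamples}

We return to transport ranks. Superscripts denote coordinates. The first example uses the fact that optimal transport sorts by the dominant coordinate when the scales of the coordinates are very unequal. Carlier, Galichon and Santambrogio \cite{CGS} studied this limit for continuous laws. On a Sobol' grid, that sorting already determines the whole assignment.

\begin{example}[Gaussian predictors]\label{gauss}
Let $d\geqslant2$ and $q\geqslant1$. Let $Y\sim N(0,I_q)$ and $G_1,G_2,\ldots\sim N(0,I_d)$ be independent. Take $p=n$ and
\[
X_j=\bigl(G_j^{(1)},\;j^{-4}(Y^{(1)}+G_j^{(2)}),\;j^{-4}G_j^{(3)},\dots,j^{-4}G_j^{(d)}\bigr).
\]
The law of $(Y,X_1,X_2,\dots)$ does not depend on $n$.
\end{example}

The second example places infinitely many such scales inside a single law. Its analysis uses the randomization method for proving arbitrarily slow rates; see Devroye \cite{Devroye}.

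\begin{example}[One bounded predictor]\label{slow}
Let $d\geqslant2$ and $q\geqslant1$. For $k\geqslant1$, let $f_k$ equal $1$ on the left half of $I_k=(2^{-k},2^{1-k}]$, $-1$ on its right half, and $0$ elsewhere. For $\xi\in\{-1,0,1\}^{\mathbb N}$, let $(U,V)$ have the density
\[
1+(2v^{(1)}-1)\sum_{k\geqslant1}\xi_kf_k(u^{(2)})\qquad\text{on }[0,1]^d\times[0,1]^q.
\]
Let $g$ be continuous on $[0,1]$ with slope $\beta_k\in(0,1]$ on $I_k$. The response is $Y=V$, and the only predictor is $Z=(U^{(1)},g(U^{(2)}),U^{(3)},\dots,U^{(d)})$.
\end{example}

\begin{theorem}[Failure in higher dimensions]\label{false}
\leavevmode
\begin{itemize}
\item[(i)] In Example~\ref{gauss} there is $c>0$ such that, for every $0\leqslant\kappa<1/2$, Condition~\ref{signal}(a) holds but $\Pr(\cD\subseteq\hat\cD)\to0$. Both \eqref{claim1} and \eqref{claim2} fail.
\item[(ii)] For any positive sequence $\tau_n\to0$, one can choose $\xi$ and $(\beta_k)$ in Example~\ref{slow} so that $\omega>0$ and
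\[
\limsup_{n\to\infty}\Pr(|\hat\omega-\omega|\geqslant\tau_n)\geqslant1/4.
\]
\end{itemize}
\end{theorem}

The scores are symmetric in the predictor and the response. Taking $\tau_n=1/\log n$ in (ii) therefore shows that, whenever $\max(d,q)\geqslant2$, one fixed law with $p=1$ violates \eqref{claim1} for all $c>0$ and $\kappa>0$. Letting the constants depend on the law does not help. In particular, the requirement $\kappa=0$ in case (b) cannot be relaxed.

\section{Discussion}

Under absolute continuity alone, the sure screening theorem of \cite{ZF} is true exactly when $d=q=1$. Boundedness of the ranks removes the need for moments, but it does not control the distance between empirical and population ranks. That distance is of order $n^{-1/2}$ on the line and can decay arbitrarily slowly in the plane.

Coordinatewise ranks restore the full statement. Their cost is that the null distribution of the score depends on the dependence within each vector, which does not affect the screening bounds. For transport ranks, we have not determined whether the range $\kappa<1/r$ in case (c) is sharp for $r\geqslant3$. Nor do we obtain the case $\kappa>0$ for unbounded multivariate laws.

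\section*{Appendix}

\begin{lemma}\label{bd}
Let $f$ be a function of $n$ independent observations that changes by at most $A/n$ when one observation is replaced. If $|Ef|\leqslant A/\sqrt n$, then $\Pr(|f|>2At)\leqslant3e^{-nt^2}$ for all $t>0$.
\end{lemma}

\begin{proof}
McDiarmid's inequality \cite{McD} states that $\Pr(|f-Ef|>At)\leqslant2e^{-2nt^2}$. If $t\geqslant n^{-1/2}$, then $|Ef|\leqslant At$ and the claim follows. Otherwise the claimed bound exceeds one.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{score}}]
Put $\Delta=\Delta(X_j)+\Delta(Y)$. On the unit cubes $|H|\leqslant2m$, and by the triangle inequality $H$ is $3\sqrt m$-Lipschitz in each of its eight vector arguments. Let $\tilde T_{UV}$ be the average of $H$ over all quadruples of the i.i.d.\ population ranks $(U_i,V_i)$. Averaging the Lipschitz bound gives
\[
|\hat T_{UV}-\tilde T_{UV}|\leqslant12\sqrt m\,\Delta .
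\]
Each observation occurs in at most $4n^3$ quadruples, so replacing it changes $\tilde T_{UV}$ by at most $16m/n$. At most $6n^3$ quadruples have a repeated index, so $|E\tilde T_{UV}-T_{UV}|\leqslant24m/n$. Lemma~\ref{bd} with $A=24m$ now shows that, with probability at least $1-3e^{-nt^2}$,
\[
|\hat T_{UV}-T_{UV}|\leqslant\varepsilon:=48m(\Delta+t).
\]
The same bound holds for $T_{UU}$ and $T_{VV}$, where the two rank errors sum to at most $2\Delta$. When all three bounds hold, $|\hat b-b|\leqslant|\hat b^2-b^2|/b\leqslant4m\varepsilon/b$. Since $0\leqslant\hat\omega_j\leqslant1$,
\[
b\,|\hat\omega_j-\omega_j|=|\hat T_{UV}-T_{UV}+\hat\omega_j(b-\hat b)|\leqslant(1+4m/b)\,\varepsilon .
\]
Take $K=48m(1/b+4m/b^2)$.
\end{proof}

\begin{lemma}\label{rank}
Let $\cF$ be admissible and $a>0$. There are $C,c'>0$ such that, for all $n\geqslant2$ and all $Z$ with law in $\cF$,
\[
\Pr\{\Delta(Z)>an^{-\kappa}\}\leqslant C\exp(-c'n^{1-2\kappa}).
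\]
\end{lemma}

In each case of the proof, $U_i$ and $\hat U_i$ denote the population and empirical ranks of $Z_i$.

\begin{proof}[\textbf{\upshape Proof of Lemma~\ref{rank} in case (a)}]
Almost surely $\hat U_i=n^{-1}\#\{l:U_l\leqslant U_i\}$. Replacing one observation changes its own term $|\hat U_i-U_i|$ by at most $1$ and every other term by at most $1/n$. Thus $\Delta(Z)$ changes by at most $2/n$. Given $U_i$, the variable $n(\hat U_i-U_i)$ is $1-U_i$ plus a centered binomial with $n-1$ trials, so its second moment is at most $n$. Hence $E\Delta(Z)\leqslant n^{-1/2}$, and Lemma~\ref{bd} gives $\Pr\{\Delta(Z)>4t\}\leqslant3e^{-nt^2}$. Take $t=an^{-\kappa}/4$.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{sure}}]
Apply Lemma~\ref{rank} with $a=c/(4K)$, and Theorem~\ref{score} with $t=an^{-\kappa}$. Uniformly in $j$,
\[
\Pr(|\hat\omega_j-\omega_j|\geqslant cn^{-\kappa})=O\bigl(\exp(-c_1n^{1-2\kappa})\bigr).
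\]
Summing over $j\leqslant p$ gives \eqref{claim1}. Under Condition~\ref{signal}(a), each $j\in\cD\setminus\hat\cD$ has $\omega_j-\hat\omega_j>cn^{-\kappa}$, so summing over $j\in\cD$ gives \eqref{claim2}. Under Condition~\ref{signal}(b), every active predictor outranks every inactive one when all the errors are below $cn^{-\kappa}$.
\end{proof}

This completes the proof for $d=q=1$. The rest of the Appendix concerns higher dimensions.

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{coord}}]
The proof of Theorem~\ref{score} applies unchanged, provided that $b$ is bounded away from zero uniformly over the laws. This is so because $T_{UU}$ is continuous and positive on the weakly compact set of laws on the cube with uniform one-dimensional marginals, and likewise for $T_{VV}$. The rank error of a vector is at most the sum of the rank errors of its coordinates. Case (a) of Lemma~\ref{rank} bounds these, and the proof of Theorem~\ref{sure} applies.
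\end{proof}

\begin{proof}[\textbf{\upshape Proof of Lemma~\ref{rank} in case (b)}]
Choose continuous functions $\phi_k:\R^r\to[0,1]$ such that $\rho(\mu,\mu')=\sum_{k\geqslant1}2^{-k}|\int\phi_k\,d(\mu-\mu')|$ metrizes weak convergence. Let $\mu\in\cF$ be the law of $Z$, and let $\mu_n,\alpha_n$ be the empirical laws of the $Z_i$ and the $U_i$. By Lemma~\ref{bd} with $A=1$, for every $\delta>0$ the event
\begin{equation}\label{close}
\rho(\mu_n,\mu)\leqslant\delta,\qquad\rho(\alpha_n,\cU^r)\leqslant\delta
\end{equation}
has probability at least $1-6e^{-n\delta^2/4}$. Almost surely, both $\{(Z_i,U_i)\}$ and $\{(Z_i,\hat U_i)\}$ are cyclically monotone. It suffices to find $\delta=\delta(a,\cF)$ such that this property, \eqref{close} and $n\geqslant1/\delta$ together force $\Delta(Z)\leqslant a$.

If there is no such $\delta$, take violating configurations with $\delta\to0$. By compactness we may assume that their laws $\mu$, and hence also their $\mu_n$, converge to some $\mu_*\in\cF$. The empirical laws of the triples $(Z_i,U_i,\hat U_i)$ then have marginals converging to $\mu_*,\cU^r,\cU^r$. They are therefore tight, and a subsequence converges to the law of a triple $(Z_*,U,U')$ with $E\|U-U'\|\geqslant a$.

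Each point in the support of a weak limit is a limit of support points, so $(Z_*,U)$ and $(Z_*,U')$ have cyclically monotone supports. Proposition~\ref{mccann} gives $U=U'$ almost surely, a contradiction.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Lemma~\ref{rank} in case (c)}]
The rank map is the gradient of the convex conjugate of $\psi$, so $Z_i=\nabla\psi(U_i)$. Put $B(v,u)=\psi(v)-\psi(u)-\langle\nabla\psi(u),v-u\rangle$. Then
\[
\lambda\|v-u\|^2\leqslant2B(v,u)\leqslant L\lambda\|v-u\|^2 .
\]
Since $\sum_i\psi(h_{\sigma(i)})$ does not depend on $\sigma$, the permutation $\hat\sigma$ minimizes $\sum_iB(h_{\sigma(i)},U_i)$. By the Cauchy--Schwarz inequality,
\[
\Delta(Z)\leqslant\sqrt L\,W,\qquad W:=\min_\sigma\Bigl(\frac1n\sum_i\|h_{\sigma(i)}-U_i\|^2\Bigr)^{1/2}=W_2(\nu_n,\alpha_n),
\]
where $W_2$ is the quadratic Wasserstein distance and $\alpha_n$ is the empirical law of the $U_i$.

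The classical matching bounds of Leighton--Shor and Shor--Yukich for uniform samples imply $EW_2(\alpha_n,\cU^r)=O(n^{-1/r}\log n)$ for $r\geqslant2$; see \cite[Theorem~1.1]{GTS}. For the grid, the binary expansion of $n$ splits $h_1,\dots,h_n$ into aligned blocks of distinct sizes $2^\ell$. By (S2), a block with $\ell\geqslant t_0$ has equally many points in all dyadic cubes of side $2^{-\lfloor(\ell-t_0)/r\rfloor}$. So the empirical law of any block can be transported to $\cU^r$ over distances $O(2^{-\ell/r})$. Mixing these transports gives
\[
W_2(\nu_n,\cU^r)^2=O\Bigl(\frac1n\sum_{2^\ell\leqslant n}2^{\ell(1-2/r)}\Bigr)=O(n^{-2/r}\log n).
\]
Thus $EW=o(n^{-\kappa})$.

Write each coordinate of each $U_i$ as $\Phi(G)$, where $G$ is standard normal with distribution function $\Phi$. Then $W$ is an $n^{-1/2}$-Lipschitz function of $nr$ independent standard normals. Gaussian concentration \cite[Theorem~5.6]{BLM} gives $\Pr(W>EW+t)\leqslant e^{-nt^2/2}$. Take $t=an^{-\kappa}/(2\sqrt L)$, and absorb into $C$ the finitely many $n$ for which $EW>t$.
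\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{false}(i)}]
The coordinates of $X_j$ are independent, so the factors $j^{-4}$ do not affect its population rank. Hence $\omega_j=\omega_1>0$ for all $j$, and Condition~\ref{signal}(a) holds with $c=\omega_1/2$. Every predictor is active, because
\[
E(Y^{(1)}\mid X_1,\dots,X_p)=\frac1{p+1}\sum_{j=1}^pj^4X_j^{(2)}.
\]

Write the observations of the last predictor $X_n$ as $Z_i=(A_i,n^{-4}B_i)\in\R\times\R^{d-1}$, with empirical ranks $\hat U_i$. Optimality under a transposition gives $\langle Z_i-Z_l,\hat U_i-\hat U_l\rangle\geqslant0$. If $\hat U_i^{(1)},\hat U_l^{(1)}$ are ordered oppositely to $A_i,A_l$, then (S1) yields
\[
|A_i-A_l|\leqslant2\sqrt d\,n^{-3}\|B_i-B_l\|.
\]
This has probability $O(n^{-3})$, since $A_i-A_l\sim N(0,2)$ is independent of $B_i-B_l$, and $E\|B_i-B_l\|$ is a constant. Sum over pairs. With probability $1-O(1/n)$, the $\hat U_i$ equal the grid points $U_i^*$ assigned by sorting the $A_i$ against the first coordinates of the grid.

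Let $T^*\geqslant0$ be $\hat T_{UV}$ with $U_i^*$ in place of $\hat U_i$. The $U_i^*$ are independent of the response ranks $\hat V_i$, which are exchangeable. By \eqref{kernel}, each quadruple with distinct indices contributes mean zero, so $ET^*\leqslant12m/n$. Markov's inequality gives
\[
\Pr(\cD\subseteq\hat\cD)\leqslant\Pr(\hat\omega_n\geqslant cn^{-\kappa})\leqslant O(1/n)+\frac{12m\,n^{\kappa-1}}{c\,\hat b}\longrightarrow0 .
\]
When $\hat\omega_n<cn^{-\kappa}$, we also have $\omega_n-\hat\omega_n>cn^{-\kappa}$. Since $p=s_n=n$, the error terms in \eqref{claim1} and \eqref{claim2} tend to zero, so both inequalities fail.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{false}(ii)}]
Both $U$ and $V$ are uniform. Thus $Z$ is absolutely continuous with independent coordinates, and the population ranks of $Z,Y$ are $U,V$. In particular, $\omega=\omega(\xi)$ does not depend on the slopes $\beta_k$.

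Let $\theta$ be the law of $(U,V)$ minus $\cU^{d+q}$; it is linear in $\xi$. Expanding \eqref{kernel} gives
\[
b\,\omega(\xi)=\iint\|u-u'\|\,\|v-v'\|\,d\theta(u,v)\,d\theta(u',v').
\]
With the other entries of $\xi$ fixed, $\omega(\xi)$ is therefore a quadratic polynomial in $\xi_k$. Its leading coefficient $\eta_k$ is the score at the $k$th unit sequence, and $\eta_k>0$ because $U$ and $V$ are then dependent. The values at $\xi_k=-1,0,1$ have second difference $2\eta_k$. Consequently, every real number is at distance at least $\eta_k/2$ from one of these three values. Choose $n_1<n_2<\cdots$ with $\tau_{n_k}\leqslant\eta_k/2$.

Fix $k$ and put $n=n_k$. Define $Z'$ like $Z$, but with $U^{(2)}$ replaced by $2^{-k}$ whenever it lies in $I_k$. Then $\|Z-Z'\|\leqslant\beta_k$. Since $\int f_k=0$, the law of $(Z',Y)$ does not depend on $\xi_k$.

For permutations $\sigma\neq\sigma'$, the variable $\sum_i\langle Z_i,h_{\sigma(i)}-h_{\sigma'(i)}\rangle$ has density at most $2n$. To see this, choose $i$ with $\sigma(i)\neq\sigma'(i)$, condition on all coordinates of the $Z$-sample except $Z_i^{(1)}$, and use (S1). Passing from $Z$ to $Z'$ changes this variable by at most $n\sqrt d\,\beta_k$. Hence, outside an event of probability at most $4\sqrt d\,n^2(n!)^2\beta_k$, none of these variables changes sign and the two samples have the same empirical ranks. Choose $\beta_k$ to make this bound $1/12$. The bound is valid for every $\xi$ and every choice of the other slopes.

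Now draw the entries of $\xi$ independently and uniformly from $\{-1,0,1\}$. Let $\hat\omega'$ be the score of the sample of $(Z',Y)$ of size $n_k$. Then $\xi_k$ is independent of the pair $(\hat\omega',(\xi_l)_{l\neq k})$, so $|\hat\omega'-\omega(\xi)|\geqslant\eta_k/2$ with probability at least $1/3$. Put
\[
\pi_k(\xi)=\Pr\bigl(|\hat\omega-\omega(\xi)|\geqslant\tau_{n_k}\,\big|\,\xi\bigr),
\]
computed at sample size $n_k$. We have shown that $E\pi_k\geqslant1/3-1/12=1/4$. Fatou's lemma applied to $1-\pi_k$ gives $E\limsup_k\pi_k\geqslant1/4$. As $\Pr(\xi=0)=0$, some $\xi\neq0$ satisfies $\limsup_k\pi_k(\xi)\geqslant1/4$. For this $\xi$ the vectors $U,V$ are dependent, so $\omega>0$.
\end{proof}

\end{document}
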